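\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumerate}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}

\newcommand\E{\mathbb{E}}
\newcommand\R{\mathbb{R}}
\newcommand\B{\mathcal{B}}
\newcommand\la{\lambda}
\newcommand\lab{\tilde{\lambda}}
\newcommand\bb{\tilde{b}}
\newcommand\Qb{\tilde{Q}}
\newcommand\eps{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{Threshold Rules for the Purchase of Options\\ on a Defaultable Stock}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study when to buy a European option on a defaultable stock if the buyer and the market use different default intensities. Leung and Ludkovski (2011) solved this problem when their drift function has constant sign. We describe the buy region in cases where the sign changes. For convex payoffs, and local intensities whose gap satisfies a monotonicity condition, the buyer follows a single threshold. A single crossing of the two intensities is not enough, even for a Call. For constant intensities, the buyer's being the larger, we prove a dichotomy in terms of the ratio $(F(s)-F(0))/s$, where $F$ is the payoff. Suppose this ratio is bounded, continuous and piecewise strictly monotone. If it crosses no level upwards twice, then the buy region has no more components than the ratio has rising pieces, and this bound is sharp. Otherwise, payoffs of the same shape produce arbitrarily many components at low volatility.
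\end{abstract}

{\bf Keywords}: optimal stopping, delayed purchase premium, default intensity, threshold strategies, coupling

\section{Introduction}
An investor who disagrees with the market about default risk will find some options mispriced, and she must then choose a moment to trade. The simplest instruction she can give is to buy when the stock price crosses a given level. It is therefore useful to know when such an instruction is optimal, and how complicated the optimal rule can be otherwise.

\cite{LL} formulated this decision as an optimal stopping problem driven by a \emph{drift function} $G(t,s)$. Their main result for defaultable stocks, Theorem 3.2, says that the investor buys at once if $G\ge0$ everywhere, and never buys if $G\le0$ everywhere. Timing matters only in the remaining case, which they study numerically. They find a single purchase boundary for a Put and for a digital Call, and attribute this to monotonicity of $G$ in $s$ (their Remark 3.5). In both examples, however, $G(t,\cdot)$ tends to zero as $s\to0$, is positive for small $s$ and is negative for large $s$. It is thus not monotone, and another argument is needed.

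In this paper, we determine the structure of the buy region for several classes of problems in which $G$ changes sign. The hypotheses concern only the market's intensity $\la$, the buyer's intensity $\lab$, and the shape of the \emph{reduced payoff} $(F(s)-F(0))/s$. Our main result is Theorem \ref{thm-main}. One consequence is that, for every convex payoff, the buyer follows a single threshold whenever the gap between the two local intensities is monotone in the sense of \eqref{gap}. For constant $\la$, this just means that $\lab(t,\cdot)$ is monotone, in the same direction for all $t$. The sign of $G$ alone cannot give such a result: we construct a Call for which $G$ always has the sign of $s-K$, while the buy region has as many components as we please.

For constant intensities $\la<\lab$, we count the components of the buy region. If a nonconstant reduced payoff crosses no level upwards twice, there are at most as many components as it has rising pieces. Among bounded, continuous, piecewise strictly monotone reduced payoffs, this is the best possible statement in terms of shape. Indeed, if we allow all increasing reparametrizations of the price axis and all volatilities, then the bound is attained when the crossing condition holds, and there is no finite bound when it fails (Theorem \ref{thm-exact}). Two turning points are enough for failure.

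Later work on this model of trade timing gives analogous constant-sign criteria for credit derivatives \citep{LeungLiu} and under risk penalties \citep{LeungShirai}. The latter paper also gives conditions for the delay region to be bounded. \cite{Ekstrom} solve the liquidation problem for a call spread when the disagreement concerns volatility. \cite{Drost} find that stop orders with a time-varying stop price are optimal for trading baskets such as straddles, and we do not claim the threshold form as new for constant coefficients and one turning point. For general results on the shape of continuation regions, see \cite{JackaLynn}. The usual test for a threshold requires a running reward that is monotone in the state \citep[Proposition 5.3]{Milazzo}, which fails in the examples above. To our knowledge, the results for local intensities, the bound on the number of components and its converse are new.

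Our method compares the buyer's minimal cost at one stock price with the market price at a \emph{displaced} stock price, and follows the sign of the difference along continuous paths. Following signs along paths is the probabilistic form of Sturm's zero-crossing argument; see \cite{EvansWilliams}, and \cite{Hobson} for a related coupling in option pricing. Comparing a solution with spatial translates goes back to \cite{KPP}. The additional difficulty here is that the two functions have different dynamics, and that one of the signs can be followed only until the purchase time.

Section \ref{sec-model} sets up the problem and removes default from it. Section \ref{sec-local} proves the main theorem and applies it to local intensities. Section \ref{sec-const} treats constant intensities, and Section \ref{sec-further} discusses related problems.

\section{Problem Overview}\label{sec-model}
Fix a maturity $T$, an interest rate $r\ge0$ and a volatility $\sigma>0$. Under the market's pricing measure $Q$, the stock follows
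\[
dS_t=(r+\la(t,S_t))S_t\,dt+\sigma S_t\,dW_t
\]
until default, which arrives with intensity $\la(t,S_t)$ and sends $S$ to zero forever. Under the buyer's measure $\Qb$, the same holds with $\lab$ in place of $\la$. The option pays $F(S_T)$.

\begin{assumption}\label{ass}
The functions $\la(t,e^x)$ and $\lab(t,e^x)$ are positive, bounded and Lipschitz in $(t,x)$. The payoff $F:[0,\infty)\to\R$ has finitely many discontinuities, and $|F|$ is bounded by a polynomial.
\end{assumption}

\subsection{The Buyer's Optimal Stopping Problem}
The market price and the buyer's minimal cost are
\[
P(t,s)=\E^Q_{t,s}\{e^{-r(T-t)}F(S_T)\},\qquad
V(t,s)=\inf_{t\le\tau\le T}\E^{\Qb}_{t,s}\{e^{-r(\tau-t)}P(\tau,S_\tau)\},
\]
where $\tau$ is a stopping time of the filtration generated by $S$. The delayed purchase premium is $L=P-V\ge0$, and it is optimal to buy when $L$ first vanishes. The drift function of \cite{LL} is
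\[
G(t,s)=(\lab(t,s)-\la(t,s))\Bigl(s\frac{\partial P}{\partial s}(t,s)+P(t,0)-P(t,s)\Bigr).
\]

\subsection{Reduction to a Change of Drift}
We work with $x=\log s$. Define the reduced payoff and two drifts by
\[
f(x)=\frac{F(e^x)-F(0)}{e^x},\qquad b(t,x)=r+\frac{\sigma^2}{2}+\la(t,e^x),\qquad \bb(t,x)=r+\frac{\sigma^2}{2}+\lab(t,e^x).
\]
Let $dY_t=b(t,Y_t)\,dt+\sigma\,dW_t$ and $dX_t=\bb(t,X_t)\,dt+\sigma\,dW_t$, and set
\begin{equation}\label{uv}
u(t,x)=\E_{t,x}\{f(Y_T)\},\qquad v(t,x)=\inf_{t\le\tau\le T}\E_{t,x}\{u(\tau,X_\tau)\}.
\end{equation}
Then $v\le u$ and $u(T,\cdot)=v(T,\cdot)=f$. We first record some standard facts.

\begin{lemma}\label{lem-basic}
\begin{enumerate}[(i)]
\item The functions $u$ and $v$ are continuous at $(t,x)$ if $t<T$ or if $f$ is continuous at $x$.
\item From any starting point, $u(t,Y_t)$ is a continuous martingale and $v(t,X_t)$ is a continuous submartingale. The latter is a martingale when stopped at the first time $\tau^*$ at which $v(t,X_t)=u(t,X_t)$.
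\item For $t<T$, the function $u$ is $C^{1,2}$ and
\begin{equation}\label{ito}
du(t,X_t)=\bigl((\bb-b)u_x\bigr)(t,X_t)\,dt+\sigma u_x(t,X_t)\,dW_t.
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
The drifts are bounded, so $|f|,|u|,|v|\le Ce^{C|x|}$, and the processes in (ii) have integrable suprema. Drive all solutions by one Brownian motion, with its clock started at their initial time, and freeze them at $T$. By Gronwall's inequality, their space-time paths depend continuously on the starting point in the uniform norm. By Girsanov's theorem, $X_T$ and $Y_T$ have laws equivalent to Lebesgue measure when $t<T$. Dominated convergence now gives (i) for $u$.

From a starting point as in (i), the graph of $X$ is almost surely a compact set of continuity points of $u$. Hence the reward process in \eqref{uv} depends continuously on the starting point in the norm $\E\sup|\cdot|$, which gives (i) for $v$. Part (ii) follows from the Markov property and the Snell envelope theorem for continuous rewards \citep[Section 2]{PS}. Part (iii) follows from the Feynman--Kac equation $u_t+\frac12\sigma^2u_{xx}+bu_x=0$ and It\^o's formula.
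\end{proof}

The link with the original problem is the familiar use of the stock as numeraire; see \cite{Linetsky} for its use in default models.

\begin{proposition}\label{prop-red}
For $t<T$ and $s=e^x$,
\[
P(t,s)=P(t,0)+s\,u(t,x),\qquad V(t,s)=P(t,0)+s\,v(t,x),\qquad G(t,s)=s\,\bigl((\bb-b)u_x\bigr)(t,x).
\]
\end{proposition}
\begin{proof}
Weight $Q$ by the density $e^{-r(T-t)}S_T/s$. Default has probability zero under the new measure. Given the Brownian path, the survival probability is $\exp(-\int_t^T\la)$, so the conditional mean of the density is $\exp(\sigma(W_T-W_t)-\frac12\sigma^2(T-t))$. By Girsanov's theorem, $\log S$ now has the law of $Y$. Since $F(S_T)=F(0)+S_Tf(\log S_T)1_{\{S_T>0\}}$, the formula for $P$ follows, and differentiation gives the formula for $G$. Moreover,
\[
e^{-r(\tau-t)}P(\tau,S_\tau)=P(t,0)+e^{-r(\tau-t)}S_\tau\,u(\tau,\log S_\tau)1_{\{S_\tau>0\}}.
\]
The same change of measure for $\Qb$ gives the formula for $V$.
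\end{proof}

In log-price, the \emph{buy region} at time $t<T$ is therefore the closed set
\[
\B_t=\{x:L(t,e^x)=0\}=\{x:v(t,x)=u(t,x)\}.
\]
Problem \eqref{uv} makes sense for any bounded Lipschitz drifts $b,\bb$, and any $f$ of at most exponential growth with finitely many discontinuities. Lemma \ref{lem-basic} and the results of Sections \ref{sec-shape} and \ref{sec-timing} hold in that generality.

\section{Buying Options Under Local Default Intensities}\label{sec-local}

\subsection{The Shape of the Minimal Cost}\label{sec-shape}
A function $\phi:\R\to\R$ is \emph{quasi-convex} if $\phi(x_2)\le\max(\phi(x_1),\phi(x_3))$ whenever $x_1<x_2<x_3$, and \emph{quasi-concave} if $-\phi$ is quasi-convex. We say that $\phi$ has the \emph{single upcrossing property} (U) if there are no points $x_1<x_2<x_3<x_4$ with
\begin{equation}\label{U}
\max(\phi(x_1),\phi(x_3))<\min(\phi(x_2),\phi(x_4)).
\end{equation}
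In words, no level is crossed upwards twice. The \emph{number of rises} $n(\phi)$ is the supremum of all $k\ge0$ for which there are $x_1<\dots<x_{2k}$ with
\[
\phi(x_1)<\phi(x_2)>\phi(x_3)<\dots<\phi(x_{2k}).
\]
For a continuous, piecewise strictly monotone function, this is the number of maximal intervals of increase. Clearly $n(\phi)\le1$ implies (U).

We will use the following \emph{path principle}. If a continuous supermartingale on $[t_0,T]$ starts strictly below a level $c$, then with positive probability it stays strictly below $c$ on all of $[t_0,T]$. Otherwise it would hit $c$ almost surely, contradicting optional sampling.

\begin{lemma}\label{lem-shape}
Let $w$ be $u$ or $v$, and let $t_0\le T$. If $f$ is quasi-convex, is quasi-concave, or has property (U), then the same is true of $w(t_0,\cdot)$. Moreover, $n(w(t_0,\cdot))\le n(f)$.
\end{lemma}
\begin{proof}
Take $x_1<\dots<x_k$ such that the successive differences of $w_i=w(t_0,x_i)$ are nonzero and alternate in sign. Call $i$ a peak if $w_i$ exceeds its neighbors, and a trough otherwise. Let $0<2\eps<\min_i|w_{i+1}-w_i|$. We claim that there are continuous paths $\gamma_i$ on $[t_0,T]$, starting at $x_i$, such that for all $t$
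\[
w(t,\gamma_i(t))>w_i-\eps\quad\text{at peaks},\qquad w(t,\gamma_i(t))<w_i+\eps\quad\text{at troughs}.
\]
For $w=u$, apply the path principle to $\pm u(t,Y_t)$. For a peak of $v$, apply it to $-v(t,X_t)$. For a trough of $v$, let $\hat X$ have drift $\bb$ until $\tau^*$ and drift $b$ afterwards. The process equal to $v(t,\hat X_t)$ until $\tau^*$ and to $u(t,\hat X_t)$ afterwards is a continuous martingale, and it dominates $v(t,\hat X_t)$. The path principle for this martingale proves the claim.

By the choice of $\eps$, adjacent paths cannot meet. Hence $\gamma_1(T)<\dots<\gamma_k(T)$, with $f(\gamma_i(T))>w_i-\eps$ at peaks and $f(\gamma_i(T))<w_i+\eps$ at troughs. For small $\eps$, this transfers to $f$ any violation of one of the three properties, and any sequence of rises.
\end{proof}

\subsection{The Buyer's Optimal Purchase Timing}\label{sec-timing}
Let $\Lambda=\sup_{t,x,y}|\bb(t,x)-b(t,y)|$. We say that the \emph{gap is increasing} (resp.\ \emph{decreasing}) if, for some $H>T\Lambda$, the function
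\begin{equation}\label{gap}
x\mapsto\Gamma(t,x,h):=\bb(t,x)-b(t,x-h)=\lab(t,e^x)-\la(t,e^{x-h})
\end{equation}
is nondecreasing (resp.\ nonincreasing) for all $t$ and all $|h|\le H$. If $\la$ does not depend on $s$, this is just monotonicity of $\lab(t,\cdot)$. No sign is imposed on $\lab-\la$, and no monotonicity in time.

\begin{theorem}\label{thm-main}
Let $t_0<T$, and let $I$ be an open interval on which $u(t_0,\cdot)$ is strictly increasing.
\begin{enumerate}[(a)]
\item Suppose $f$ is quasi-convex and the gap is increasing. If $x\in\B_{t_0}\cap I$, then $I\cap[x,\infty)\subset\B_{t_0}$.
\item Suppose $f$ is quasi-concave and the gap is decreasing. If $x\in\B_{t_0}\cap I$, then $I\cap(-\infty,x]\subset\B_{t_0}$.
\item Suppose $f$ has property (U) and both intensities depend on time only. Then $\B_{t_0}\cap I$ is an interval, possibly empty.
\end{enumerate}
If instead $u(t_0,\cdot)$ is strictly decreasing on $I$, then (a) and (b) hold with their conclusions interchanged, and (c) holds with (U) imposed on $x\mapsto f(-x)$.
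\end{theorem}

\begin{proof}
The last sentence follows from the rest by the reflection $x\mapsto-x$. It replaces the drifts by $-b(t,-x)$ and $-\bb(t,-x)$, and it preserves the direction of the gap, quasi-convexity and quasi-concavity.

Suppose that one of (a)--(c) fails. Then $I$ contains points $\xi_1\in\B_{t_0}$ and $\xi_2\notin\B_{t_0}$, with $\xi_1<\xi_2$ in case (a) and $\xi_2<\xi_1$ in case (b). In case (c) it also contains $\xi_3\in\B_{t_0}$, and $\xi_1<\xi_2<\xi_3$. The index $3$ is used only in that case.

\medskip\noindent\emph{Step 1: displaced paths.}
Choose $\eta_0>0$ so small that all $\xi_i-\eta_0$ lie in $I$ and $u(t_0,\xi_2-\eta_0)>v(t_0,\xi_2)$. In cases (a) and (b), also require $\eta_0<H-T\Lambda$. For $i=1,3$, we have $u(t_0,\xi_i-\eta_0)<u(t_0,\xi_i)=v(t_0,\xi_i)$.

For each $i$, start $X$ at $\xi_i$ and $Y$ at $\xi_i-\eta_0$, and drive them by the same Brownian motion. By Lemma \ref{lem-basic},
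\[
Z_t=u(t,Y_t)-v(t,X_t)
\]
is a continuous supermartingale, and a martingale up to $\tau^*$. For $i=1,3$, the path principle gives a sample path $(x_i,y_i)$ of $(X,Y)$ along which $Z<0$ on $[t_0,T]$. For $i=2$, applied to $-Z_{t\wedge\tau^*}$, it gives a sample path $(x_2,y_2)$ along which $Z>0$ on $[t_0,t_1]$, where $t_1$ is the value of $\tau^*$ on that path.

These paths may come from different outcomes; the rest of the proof is deterministic. Write
\[
p_i(t)=u(t,y_i(t)),\qquad q_i(t)=v(t,x_i(t)),\qquad \eta_i(t)=x_i(t)-y_i(t).
\]
Having discarded a null set, we may assume that these functions are continuous. We drop the time argument when it is clear. On $[t_0,t_1]$,
\begin{equation}\label{signs}
p_i<q_i\ \text{ and }\ y_i<x_i\quad(i=1,3),\qquad q_2<p_2.
\end{equation}
Here $y_i<x_i$ holds by continuity, since $y_i=x_i$ would contradict $v\le u$. At the final time,
\begin{equation}\label{end}
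q_2(t_1)=u(t_1,x_2(t_1)).
\end{equation}

The Brownian increments cancel in $\eta_i$, so $\eta_i'=\Gamma(t,x_i,\eta_i)$ and $\eta_i(t_0)=\eta_0$. In cases (a) and (b), it follows that $|\eta_i|\le H$. Since $\Gamma$ is Lipschitz in $h$, comparison for ordinary differential equations gives
\begin{equation}\label{comp}
\Gamma(t,x_1,h)\le\Gamma(t,x_2,h)\ \text{ for all } t\in[t_0,t'],\ |h|\le H
\quad\Longrightarrow\quad 0<\eta_1\le\eta_2\ \text{ on }[t_0,t'].
\end{equation}
By Lemma \ref{lem-shape}, $u(t,\cdot)$ and $v(t,\cdot)$ have the shape assumed of $f$ at every time.

\medskip\noindent\emph{Step 2: case (a).}
Let $t'\le t_1$ be maximal such that $x_1\le x_2$ on $[t_0,t']$. On this interval \eqref{comp} applies. We have $y_1<x_1\le x_2$ and $v(y_1)\le p_1<q_1=v(x_1)$, so quasi-convexity of $v$ gives $q_1\le q_2$. Hence
\[
p_1<q_1\le q_2<p_2.
\]
In particular $y_1\ne y_2$, and by continuity $y_1<y_2$ on $[t_0,t']$. Thus $x_2-x_1=(y_2-y_1)+(\eta_2-\eta_1)>0$ at $t'$, which forces $t'=t_1$. At time $t_1$ we then have $y_1<y_2<x_2$ and, by \eqref{end},
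\[
u(y_2)=p_2>\max(p_1,q_2)=\max(u(y_1),u(x_2)).
\]
This contradicts quasi-convexity of $u$.

\medskip\noindent\emph{Step 3: case (b).}
Let $t'\le t_1$ be maximal such that $x_2\le x_1$ on $[t_0,t']$. Again \eqref{comp} applies, so $y_2\le y_1<x_1$ there. Since $u(x_1)\ge q_1>p_1=u(y_1)$, quasi-concavity of $u$ gives $p_2\le p_1$. Hence
\[
q_2<p_2\le p_1<q_1.
\]
In particular $x_2\ne x_1$, which forces $t'=t_1$. At time $t_1$ we have $y_2<x_2<x_1$ and
\[
u(x_2)=q_2<\min(p_2,q_1)\le\min(u(y_2),u(x_1)).
\]
This contradicts quasi-concavity of $u$.

\medskip\noindent\emph{Step 4: case (c).}
Now $\Gamma$ depends only on $t$, so $\eta_1=\eta_2=\eta_3>0$. If $x_2$ met $x_i$ for $i=1$ or $3$, we would have $p_2=p_i$ and $q_2=q_i$, contrary to \eqref{signs}. Therefore $x_1<x_2<x_3$ and $y_1<y_2<y_3$ on $[t_0,t_1]$. Define two subsets of $[t_0,t_1]$ by
\[
A=\{q_1\le q_2,\ p_2\le p_3\},\qquad A'=\{p_1<p_2,\ q_2<q_3,\ p_1<q_3\}.
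\]
On $A$ we have $p_1<q_1\le q_2<p_2\le p_3<q_3$, so $A\subset A'$.

Conversely, let $t\in A'$. If $p_3<p_2$, then $\max(p_1,p_3)<\min(p_2,q_3)$. Since $u(x_3)\ge q_3$, the function $u$ then satisfies \eqref{U} at $y_1<y_2<y_3<x_3$. If $q_2<q_1$, then $\max(p_1,q_2)<\min(q_1,q_3)$. Since $v(y_1)\le p_1$, the function $v$ then satisfies \eqref{U} at $y_1<x_1<x_2<x_3$. Property (U) excludes both, so $t\in A$.

Thus $A=A'$ is both closed and open in $[t_0,t_1]$. We have $t_0\in A'$, because $u(t_0,\cdot)$ is strictly increasing on $I$ and $q_3(t_0)=u(t_0,\xi_3)$. Hence $t_1\in A'$, and at that time $\max(p_1,q_2)<\min(p_2,q_3)$. By \eqref{end}, $u(t_1,\cdot)$ satisfies \eqref{U} at $y_1<y_2<x_2<x_3$. This contradicts (U).
\end{proof}

\subsection{Calls, Puts and Other Convex Payoffs}

\begin{corollary}\label{cor-convex}
Suppose $(F(s)-F(0))/s$ is nondecreasing in $s$, as it is for every convex payoff. If the gap is increasing, then for each $t<T$ there is $s^*(t)\in[0,\infty]$ such that, for $s>0$,
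\[
L(t,s)=0\iff s\ge s^*(t).
\]
If the gap is decreasing, the same holds with $s\le s^*(t)$.
\end{corollary}
\begin{proof}
If $f$ is constant, then $L\equiv0$. Otherwise let $x<x'$. Two solutions started at these points and driven by the same Brownian motion satisfy $Y^{x'}_T\ge Y^x_T+d$ for a constant $d>0$, because $b$ is Lipschitz. The set $\{y:f(y+d)>f(y)\}$ has positive Lebesgue measure, so $u(t,x)<u(t,x')$. A monotone function is both quasi-convex and quasi-concave. Hence Theorem \ref{thm-main}(a) or (b) applies with $I=\R$.
\end{proof}

\begin{remark}
The proof gives $u_x\ge0$ without any condition on the gap. Thus in Corollary 3.3 of \cite{LL}, convexity of the \emph{price} can be replaced, under Assumption \ref{ass}, by the condition that the reduced \emph{payoff} is nondecreasing.
\end{remark}

\begin{example}
Figure 1 of \cite{LL} uses $\la=0.2$ and $\lab(t,s)=0.2e^{-0.2(s-K)}$. The gap is decreasing, so Corollary \ref{cor-convex} proves the single-boundary structure computed there.

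Both intensities may also be local. Take $\la=a+c/(1+s^p)$ and $\lab=\tilde a+\tilde c/(1+s^p)$, with positive constants. The function $w(x)=1/(1+e^{px})$ satisfies $e^{-p|h|}\le w'(x-h)/w'(x)\le e^{p|h|}$. Hence the gap is decreasing if $\tilde c>ce^{pT\Lambda}$, and increasing if $\tilde c<ce^{-pT\Lambda}$.
\end{example}

We next show that monotonicity of the gap cannot be weakened to a single crossing. We use a version of the usual nondegeneracy estimate for obstacle problems.

\begin{lemma}\label{lem-test}
Let $0<\rho<T$, $R=[0,\rho]\times[z-\rho,z+\rho]$ and $C=(1+2\|\bb\|_\infty)/\rho+\sigma^2/\rho^2$. If $(\bb-b)u_x\ge\gamma>0$ and $u-v\le\gamma/C$ on $R$, then $z\in\B_0$.
\end{lemma}
\begin{proof}
Start $X$ at $(0,z)$. Let $\tau$ be the minimum of $\tau^*$, $\rho$ and the first time that $|X_t-z|=\rho$. Put $\chi(t,x)=t/\rho+(x-z)^2/\rho^2$. At $(\tau,X_\tau)$, either $u=v$ or $\chi\ge1$, so $u-v\le(\gamma/C)\chi$ there. It\^o's formula gives $\E\{\chi(\tau,X_\tau)\}\le C\,\E\{\tau\}$. By Lemma \ref{lem-basic},
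\[
(u-v)(0,z)=\E\Bigl\{(u-v)(\tau,X_\tau)-\int_0^\tau\bigl((\bb-b)u_x\bigr)(t,X_t)\,dt\Bigr\}\le\gamma\,\E\{\tau\}-\gamma\,\E\{\tau\}=0.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop-call}
Consider a Call with strike $K$, a constant intensity $\la$, and any $r,\sigma,T$. For every $N$ there is $\lab(t,s)$, satisfying Assumption \ref{ass}, such that $\lab-\la$ and $G$ have the sign of $s-K$ for all $t<T$, and $\B_0$ has at least $N$ components.
\end{proposition}
\begin{proof}
Translate $x$ so that $\log K=0$. Then $f(x)=(1-e^{-x})^+$, and $0<u_x\le1$ for $t<T$. Take a Lipschitz function $\beta$ with values in $[0,1]$ that equals $1$ on $[0,T/3]\times\bigcup_{j=1}^N[j-\frac18,j+\frac18]$ and vanishes outside $[0,T/2]\times\bigcup_{j=1}^N[j-\frac14,j+\frac14]$. Define $\lab$ by
\[
\bb(t,x)-b=\beta(t,x)-\kappa\,(x^-\wedge1)+\kappa'(x^+\wedge1),\qquad 0<\kappa<\la,\quad 0\le\kappa'\le1.
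\]
By \eqref{ito}, $u-v\le\kappa T$. By Lemma \ref{lem-test}, we can fix $\kappa$ so small that $1,\dots,N\in\B_0$ for every $\kappa'$.

Let $\kappa'=0$ and start $X$ at $j+\frac12$. Stop on leaving $(j+\frac14,j+\frac34)$ if this happens before $T/2$, and at $T$ otherwise. Until this time the drift in \eqref{ito} is never positive, and its integral is negative with positive probability. Hence $v(0,j+\frac12)<u(0,j+\frac12)$. By Gronwall's inequality and the bound $|u_x|\le1$, $v$ is continuous in $\kappa'$. These strict inequalities therefore persist for small $\kappa'>0$, and then the signs are as required.
\end{proof}

\section{Buying Options Under Constant Default Intensities}\label{sec-const}
In this section both intensities are constant and $\delta:=\lab-\la>0$. The case $\delta<0$ follows by the reflection $x\mapsto-x$.

\subsection{Counting the Purchase Intervals}
Here $u(t,\cdot)$ is a Gaussian convolution of $f$, so it is real analytic for $t<T$. By uniqueness of two-sided Laplace transforms, it is nonconstant unless $f$ is almost everywhere constant. \cite{LL} observe that $G\ge0$ in the buy region. To count components, we need the strict inequality.

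\begin{lemma}\label{lem-strict}
If $f$ is not almost everywhere constant, $t_0<T$ and $x_0\in\B_{t_0}$, then $u_x(t_0,x_0)>0$.
\end{lemma}
\begin{proof}
The function $g(t,y)=u_x(t_0+t,x_0+bt+y)$ solves $g_t+\frac12\sigma^2g_{yy}=0$. Each of its derivatives grows at most exponentially in $y$, uniformly for $0\le t\le(T-t_0)/2$. Let $k\ge0$ be the order of vanishing of $g(0,\cdot)$ at $0$, which is finite. By the equation, $\partial_t^i\partial_y^jg(0,0)=0$ whenever $2i+j<k$. Taylor's formula then gives
\[
\eps^{-k}g(\eps^2t,\eps y)\to\Pi(t,y)\qquad(\eps\downarrow0),
\]
locally uniformly and with a bound $Ce^{C|y|}$ for $0\le t\le2$. Here $\Pi$ is a polynomial solution of the same equation, with $\Pi(0,y)=cy^k$ and $c\ne0$. Thus $M_t=\Pi(t,\sigma W_t)$ is a martingale.

Let $\nu\le2$ be a stopping time of $W$. Since immediate purchase is optimal, \eqref{ito} and Brownian scaling give, for small $\eps$,
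\[
0\le\eps^{-k}\,\E\int_0^\nu g(\eps^2t,\eps^2\delta t+\eps\sigma W_t)\,dt\ \longrightarrow\ \E\int_0^\nu M_t\,dt.
\]
If $k\ge1$, then $M_0=0$ and $M_1$ is a nonconstant polynomial in $W_1$. The choice $\nu=1+1_{\{M_1<0\}}$ makes the limit equal to $\E\{M_11_{\{M_1<0\}}\}<0$, a contradiction. Hence $k=0$, and $\nu=1$ gives $u_x(t_0,x_0)=c>0$.
\end{proof}

\begin{theorem}\label{thm-count}
Let $\la<\lab$ be constant. If $f$ has property (U) and is not almost everywhere constant, then $\B_t$ has at most $n(f)$ components for every $t<T$.
\end{theorem}
\begin{proof}
The zeros of $u_x(t,\cdot)$ are isolated, so the maximal open intervals of strict increase of $u(t,\cdot)$ alternate with intervals of strict decrease. By Lemma \ref{lem-shape}, there are at most $n(f)$ of the former. They cover $\B_t$ by Lemma \ref{lem-strict}, and each meets $\B_t$ in an interval by Theorem \ref{thm-main}(c).
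\end{proof}

\begin{example}
For a digital Call, a bull spread or a butterfly, $f$ is quasi-concave. Then $u(t,\cdot)$ increases only on a lower half-line. By Lemma \ref{lem-strict} and Theorem \ref{thm-main}(b), the buy region has the form $\{s\le s^*(t)\}$. This covers Figure 2 of \cite{LL} and the bull spread of their Example 3.4.

For $F(s)=1_{\{s\ge K_2\}}-(s-K_1)^+$ with $K_1<K_2$, the reduced payoff falls, jumps up and falls again. It is neither quasi-convex nor quasi-concave, but $n(f)=1$. The buy region is therefore an interval, possibly empty.
\end{example}

\subsection{Necessity of the Upcrossing Condition}
We say that $f$ and $f\circ\psi$ have the \emph{same shape} if $\psi$ is an increasing homeomorphism of $\R$. Both (U) and $n(f)$ depend only on the shape. If $f$ is bounded and continuous, then $f\circ\psi$ is the reduced payoff of the continuous claim $F(s)=sf(\psi(\log s))$, $F(0)=0$.

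\begin{theorem}\label{thm-exact}
Fix $r$, $T$ and constants $\la<\lab$. Let $f$ be bounded, continuous, and strictly monotone on each of finitely many intervals covering $\R$. The supremum of the number of components of $\B_0$, over all reduced payoffs with the same shape as $f$ and all $\sigma>0$, equals
\[
\begin{cases}n(f),&\text{if $f$ has property (U)},\\ \infty,&\text{otherwise}.\end{cases}
\]
\end{theorem}

\begin{proof}
The change of variables $(t,x)\mapsto\bigl(t/T,(x+b(T-t))/(\delta T)\bigr)$ reduces \eqref{uv} to the case $T=1$, $b=0$, $\bb=1$, with volatility $\eps=\sigma/(\delta\sqrt T)$. It preserves shapes. We will choose uniformly bounded reduced payoffs $f_\eps$, and write $u_\eps,v_\eps$ for the functions in \eqref{uv}.

\medskip\noindent\emph{Step 1: a test for small $\eps$.}
Let $R=[0,\rho]\times[z-\rho,z+\rho]$ with $0<\rho<1$. Suppose that, in a neighborhood of $[z-\rho,z+\rho]$, all $f_\eps$ equal one smooth function $g$ with $g'>0$. Suppose also that
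\begin{equation}\label{liminf}
\liminf_{(\eps,\theta',y)\to(0,\,\theta,\,x+\theta-t)}u_\eps(\theta',y)\ge g(x)\qquad\text{for all }(t,x)\in R,\ \theta\in[t,1].
\end{equation}
We claim that $z\in\B_0$ for small $\eps$.

The Gaussian formula for $u_\eps$ gives $u_\eps\to g$ and $\partial_xu_\eps\to g'$ uniformly on $R$. Let $\kappa>0$. By \eqref{liminf} and compactness, there is $\kappa'>0$ such that $u_\eps(\theta,y)\ge g(x)-\kappa$ whenever $\eps<\kappa'$, $(t,x)\in R$, $\theta\in[t,1]$ and $|y-(x+\theta-t)|<\kappa'$. The process $X_\theta=x+\theta-t+\eps(W_\theta-W_t)$ stays in this tube with probability tending to one, uniformly on $R$. As the $u_\eps$ are uniformly bounded, $v_\eps(t,x)\ge g(x)-2\kappa$ on $R$ for small $\eps$. Hence $\sup_R(u_\eps-v_\eps)\to0$, and Lemma \ref{lem-test} proves the claim.

\medskip\noindent\emph{Step 2: $f$ has property (U).}
The upper bound is Theorem \ref{thm-count}. For the lower bound, choose $\psi$ so that each maximal monotone piece of $f\circ\psi$ contains an interval $[z-1,z+2]$ on which $f\circ\psi$ is affine. Take $f_\eps=f\circ\psi$, so that $u_\eps\to f\circ\psi$ locally uniformly. On a rising piece, \eqref{liminf} holds with $\rho=\frac12$, so $z\in\B_0$ for small $\eps$. On a falling piece, $\partial_xu_\eps(0,z)<0$ for small $\eps$, so $z\notin\B_0$ by Lemma \ref{lem-strict}. This gives $n(f)$ components.

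\medskip\noindent\emph{Step 3: the construction when (U) fails.}
The idea is to place a narrow valley to the right of a rising piece. The valley in the market price deepens as maturity approaches, so a buyer who starts further to the left arrives later and pays less. Her current price is also lower, and we let the two effects prevail in turn.

Take points as in \eqref{U}. Choose a level $c$ strictly between the two sides of \eqref{U}, different from the values of $f$ at the endpoints of its monotone pieces. Then $f-c$ has three consecutive zeros $\alpha_1<\beta_0<\beta_1$, at which $f$ crosses $c$ upwards, downwards and upwards. Choose $\alpha_0<\alpha_1$ and $\beta_2>\beta_1$ so that $f$ is strictly increasing on $[\alpha_0,\alpha_1]$ and on $[\beta_1,\beta_2]$. An increasing affine map of the values of $f$ does not change the buy region, so we may assume that $f(\alpha_0)=0$ and $c=1$.

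For $a>0$, let $\ell$ be the increasing affine map of $[-a,a]$ onto $[\beta_0,\beta_1]$. Set $k=1-f\circ\ell\ge0$ on $[-a,a]$ and $k=0$ elsewhere, and define
\[
m(t)=1-\max_{\xi\in\R}\E\{k(\xi+W_{1-t})\},\qquad 0\le t\le\tfrac34.
\]
The function $m$ is continuous and less than $1$. It is strictly decreasing, because a further Gaussian convolution strictly lowers the maximum of a positive continuous function that vanishes at infinity. Fix $a$ so small that $m>0$ on $[0,\frac34]$.

Given $N$, choose $z_1<\dots<z_{2N}$ in $(-\frac34,-\frac14)$. The numbers $m(-z_i)$ lie in $(0,1)$ and increase strictly with $i$. So there is a smooth $g$ on $[-\frac34,-\frac14]$ with $g'>0$, $g(-\frac34)=0$, $g(-\frac14)=1$, and
\[
g(z_i)<m(-z_i)\quad(i\text{ odd}),\qquad g(z_i)>m(-z_i)\quad(i\text{ even}).
\]
For $\eps<1/(4a)$, take an increasing homeomorphism $\psi_\eps$ with the following properties. It maps $[-\frac34,-\frac14]$ onto $[\alpha_0,\alpha_1]$, with $f\circ\psi_\eps=g$ there. It maps $[-\frac14,-\eps a]$, $[-\eps a,\eps a]$ and $[\eps a,2]$ affinely onto $[\alpha_1,\beta_0]$, $[\beta_0,\beta_1]$ and $[\beta_1,\beta_2]$. Then $f_\eps=f\circ\psi_\eps$ satisfies
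\begin{equation}\label{valley}
f_\eps(x)\ge1-k(x/\eps)\ \text{ on }[-\tfrac14,2],\qquad \lim_{\eps\downarrow0}f_\eps(\eps\xi)=1-k(\xi)\ \text{ for all }\xi\in\R.
\end{equation}

\medskip\noindent\emph{Step 4: the buyer waits at $z_i$ for even $i$.}
Let $\xi$ attain the maximum in $m(-z_i)$. Let $\tau_\eps$ be the first time that $X_t=z_i+t+\eps W_t$ hits $\eps\xi$, capped at $1$. Almost surely $\tau_\eps\to-z_i$, and then $u_\eps(\tau_\eps,X_{\tau_\eps})\to m(-z_i)$ by \eqref{valley}. By bounded convergence,
\[
\limsup_{\eps\downarrow0}v_\eps(0,z_i)\le m(-z_i)<g(z_i)=\lim_{\eps\downarrow0}u_\eps(0,z_i).
\]
Thus $z_i\notin\B_0$ for small $\eps$.

\medskip\noindent\emph{Step 5: the buyer purchases at $z_i$ for odd $i$.}
Choose $\rho$ so small that $[z_i-\rho,z_i+\rho]\subset(-\frac34,-\frac14)$, and that $t-x<\frac34$ and $g(x)<m(t-x)$ on the corresponding rectangle $R$. We check \eqref{liminf}. The point $y_0=x+\theta-t$ lies in $[x,1)$.

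If $y_0\ne0$, then for small $\eps$ we have $f_\eps(y)\ge g(\min(y,-\frac14))$ in a fixed neighborhood of $y_0$. The lower limit is then at least $g(\min(y_0,-\frac14))\ge g(x)$. If $y_0=0$, then $\theta=t-x$, and \eqref{valley} gives $u_\eps(\theta',y)\ge m(\theta')-o(1)$ uniformly for $(\theta',y)$ near $(\theta,0)$. The lower limit is then at least $m(t-x)>g(x)$.

By Step 1, $z_i\in\B_0$ for small $\eps$. Together with Step 4, this shows that $\B_0$ has at least $N$ components.
\end{proof}

\begin{remark}
In the last construction, $\partial_xu_\eps(0,\cdot)>0$ on $[z_1,z_{2N}]$ for small $\eps$. The buyer thus alternates between buying and waiting inside one interval on which $G(0,\cdot)>0$. The construction applies to a reduced payoff that rises, falls and rises again, provided the ranges of the two rises share an open interval.
\end{remark}

\section{Further Applications}\label{sec-further}

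\subsection{Optimal Timing to Sell}
Selling a claim $F$ at the highest expected discounted price is the same as buying $-F$. All our results therefore apply with $f$ replaced by $-f$. In particular, the holder of a convex claim follows a single threshold when the gap is monotone.

\subsection{Disagreement About the Growth Rate}
Suppose there is no default, the market uses Black--Scholes prices, and the investor believes that the stock grows at the rate $\mu(t,s)$, with $\mu(t,e^x)$ bounded and Lipschitz. This is a case of the model of \cite{LeungShirai} without a risk penalty. It is problem \eqref{uv} with $b=r-\sigma^2/2$ and $\bb=\mu(t,e^x)-\sigma^2/2$, where $f(x)=F(e^x)$ for a purchase and $f(x)=-F(e^x)$ for a sale. If $\mu$ is nonincreasing in $s$, Theorem \ref{thm-main}(b) gives a single threshold for Calls and Puts. For the sale of a straddle, it gives at most one threshold on each side of the stock price at which the Delta vanishes.

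\subsection{Other Extensions}
Our results describe the buy region at each fixed time, and do not address the regularity of $t\mapsto s^*(t)$. The proofs use the order of the real line and the martingale property of the discounted market price. They therefore do not cover the stochastic volatility model or the American options considered by \cite{LL}. We also do not know whether the number of components in Theorem \ref{thm-exact} remains unbounded when $\sigma$ is held fixed.

\end{document}
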